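# A short proof of a corrected admissibility guarantee for convex inverse kinematics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanchini, Fenu, Giordano and Pellegrino relax the links of a planar manipulator to strings and minimize the energy of fictitious forces acting on the joints. Their main guarantee concerns robots in which each link is shorter than the sum of any other two. It states that a large stretching force $p$, together with a nonzero transverse force $h$, makes all strings taut. We show that this is false if $h$ is an arbitrary fixed value. We then give a short proof that it is true, for at least four links, any gravity and any target within the total length, when $h$ is set to $\sqrt p$ or $p^2$ according to the target distance. The proof rests on one explicit test for a slack link. Apart from degenerate and borderline cases, this test also decides when a fixed $h$ suffices. Workspace constraints are not considered.

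*Keywords:* inverse kinematics; convex programming; exact relaxation; hanging chain.

## 1. Introduction and Motivation

The inverse kinematics of a planar chain asks for joint positions that connect the base to a target by links of given lengths. The length constraints are not convex, and several reformulations are available, for instance through linear inequalities in other geometric parameters [3] or through sum-of-squares relaxations [4]. The method of Blanchini, Fenu, Giordano and Pellegrino [1] (see also [2]) keeps the lengths only as upper bounds and minimizes a fictitious potential energy. Its output is a robot configuration precisely when all the bounds are attained.

Under uniform gravity this is the hanging chain problem, whose convex formulations are discussed in [5]. For level endpoints farther apart than the longest link, Gabrys and Sremac [6] prove that a related relaxation is exact. For closer endpoints a link may be slack. The central result of [1], Proposition 4, removes the slack by auxiliary forces. Its proof combines a link-by-link analysis of a free chain, a result on uniform gravity, a geometric perturbation and a reduction to a subchain. We know of no other proof.

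Here we replace these steps by one formula. The results are as follows.

- The guarantee cannot be proved as printed, since there are robots and targets for which every fixed $h$ fails (Example 1).
- For $n\ge4$ links, it holds under the original assumption on the lengths, for every gravity and every target within the total length, provided that $h$ is chosen suitably (Proposition 2). For $n=3$ no joint carries $h$, and the guarantee is false.
- For fixed $h$, an explicit criterion tells when the printed statement holds, apart from degenerate and borderline cases (Propositions 3 and 4).

The ingredients of the formula are known. Deleting the slack constraint is the idea of [1, Proposition 2]. Writing the energy in terms of link vectors and cumulative loads is standard for hanging chains, see [6]. When the target coincides with the base, the resulting test is the strict form of the classical condition for a Fermat–Weber point to be one of the data points [7]. Our contribution is to apply this test directly to the auxiliary forces, together with the counterexamples and the choice of $h$.

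Section 2 contains the test and the proof of the guarantee. Section 3 treats fixed $h$, and Section 4 concludes.

## 2. The inverse kinematics problem: slack links and auxiliary forces

### 2.1. Formalization of the problem

Consider links of lengths $r_1,\dots,r_n>0$ and nodes $P_0,\dots,P_n$, and let $u_i=P_i-P_{i-1}$. Choose orthonormal vectors $z,w$ so that the base is at the origin and the target is $Dz$, where $0\le D\le r_1+\dots+r_n$. If a constant force $F_j$ acts on each free node $P_j$, minimizing the potential energy amounts to

$$
\max\ \sum_{j=1}^{n-1}F_j\cdot P_j\qquad \text{s.t.}\quad |u_i|\le r_i\ \ (i=1,\dots,n),\quad P_0=0,\quad P_n=Dz. \tag{1}
$$

The feasible set is nonempty and compact. As in the admissibility results of [1, Section 2.2], there are no further constraints. We call

- link $k$ **slack** if $|u_k|<r_k$, that is, if its constraint is inactive;
- a solution **admissible** if it has no slack link.

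If all optimal solutions are admissible, then there is only one, because the midpoint of two distinct ones would be optimal and have a slack link.

We write $\hat R=R/|R|$ for $R\neq0$, and $M=r_2+\dots+r_{n-1}$.

### 2.2. A test for slack links

For $i\ne k$, add up the forces on the block of nodes lying between links $i$ and $k$:

$$
R_{ik}=\begin{cases}F_i+\dots+F_{k-1}, & i<k,\\ -(F_k+\dots+F_{i-1}), & i>k.\end{cases}
$$

**Lemma 1.** *Fix $k$, assume that $R_{ik}\ne0$ for all $i\ne k$, and set*

$$
U_k=Dz-\sum_{i\ne k}r_i\hat R_{ik}. \tag{2}
$$

*Then link $k$ is slack in some optimal solution of (1) if and only if $|U_k|<r_k$. In that case the optimal solution is unique, with $u_k=U_k$ and $u_i=r_i\hat R_{ik}$ for $i\ne k$.*

**Proof.** Use the $u_i$, $i\neq k$, as variables. Since $P_j=u_1+\dots+u_j$ for $j<k$ and $P_j=Dz-u_{j+1}-\dots-u_n$ for $j\ge k$, the objective equals

$$
\text{constant}+\sum_{i\ne k}R_{ik}\cdot u_i .
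$$

Over the discs $|u_i|\le r_i$, $i\ne k$, it has the unique maximizer $u^*$ given by $u_i=r_i\hat R_{ik}$, for which $u_k=U_k$. If $|U_k|<r_k$, then $u^*$ is feasible and hence is the unique solution of (1). Conversely, an optimal solution with link $k$ slack must equal $u^*$: otherwise a small step towards $u^*$ would be feasible and would increase the objective. ∎

Propositions 2 and 3 of [1] are immediate consequences.

**Proposition 1.** *Let $F_j=g\ne0$ for all $j$, and let $d$ be the length of the component of $Dz$ orthogonal to $g$. Then at most one link is slack at the optimum, and a slack link $k$ satisfies $r_k>d$.*

**Proof.** Here $R_{ik}=(k-i)g$. If link $k$ is slack, Lemma 1 shows that all other links are taut and parallel to $g$. Hence $d\le|U_k|<r_k$. ∎

### 2.3. Guaranteed admissibility via auxiliary forces

Let $n\ge3$. In [1], a common gravity $g$ is supplemented by forces that pull the first and last free nodes apart along $z$ and push the remaining free nodes along $w$:

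$$
F_1=g-pz,\qquad F_{n-1}=g+pz,\qquad F_j=g+hw\quad(2\le j\le n-2). \tag{3}
$$

The assumption on the lengths is

$$
r_k<r_i+r_j\quad\text{for all distinct } i,j,k. \tag{4}
$$

Proposition 4 of [1] asserts that, under (4), the solution is admissible if $h\ne0$ and $p$ is large enough. The value of $h$, however, cannot be arbitrary.

**Example 1.** Take $r_1=3$, $r_2=\dots=r_n=2$ and $D=M=2(n-2)$, so that (4) holds. Fix any $g$ and $h$. On the feasible set, the objective is $p\,z\cdot(P_{n-1}-P_1)$ plus a term bounded independently of $p$. Comparison with the feasible point $u_1=u_n=0$, $u_2=\dots=u_{n-1}=2z$ shows that optimal solutions satisfy

$$
z\cdot(P_{n-1}-P_1)\ge D-O(1/p),\qquad |P_{n-1}-P_1|\le M=D .
$$

Thus $P_{n-1}-P_1\to Dz$ as $p\to\infty$, which means $u_1+u_n\to0$. Therefore $|u_1|\le2+o(1)$, and link 1 is slack for all large $p$.

For $n=3$ the force $h$ does not occur in (3), so no choice of it can help. For $n\ge4$, choosing $h$ is the only change needed.

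**Proposition 2 (main result).** *Let $n\ge4$ and assume (4). Let $g$ be any vector and $0\le D\le r_1+\dots+r_n$. In (3), set*

$$
h=\begin{cases}\sqrt p & \text{if } D\le r_j \text{ for some } j \text{ with } 3\le j\le n-2,\\ p^2 & \text{otherwise.}\end{cases}
$$

*Then, for all sufficiently large $p$, the solution of (1) is unique and admissible.*

**Proof.** The total force on a block of consecutive free nodes has the form $ag+bhw+cpz$. Here $a$ counts the nodes of the block and $b$ counts those among $P_2,\dots,P_{n-2}$. Moreover, $c=\pm1$ if the block contains exactly one of $P_1,P_{n-1}$, and $c=0$ otherwise. Since $n\ge4$, the numbers $b$ and $c$ are not both zero. So each $R_{ik}$ is nonzero for large $p$, and $\hat R_{ik}$ tends to $\pm z$ or $\pm w$ according to the dominant term. By Lemma 1, it suffices to find for each $k$ a coordinate of $U_k$ whose limit exceeds $r_k$ in absolute value.

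*Case $h=\sqrt p$.* The $z$ term dominates whenever $c\ne0$.

- If $1<k<n$, then $\hat R_{1k},\hat R_{nk}\to-z$ and the other directions tend to $\pm w$. Hence $z\cdot U_k\to D+r_1+r_n>r_k$.
- If $k\in\{1,n\}$, then $\hat R_{ik}\to z$ for $1<i<n$ and the remaining direction tends to $\pm w$. Hence $z\cdot U_k\to D-M\le r_j-M\le-(r_2+r_{n-1})<-r_k$.

*Case $h=p^2$.* The $w$ term dominates unless the block is $\{P_1\}$ or $\{P_{n-1}\}$.

- If $3\le k\le n-2$, all directions tend to $\pm w$. Hence $z\cdot U_k\to D>r_k$.
- If $k\le2$, then $\hat R_{ik}\to-w$ for $i\ge3$ and the remaining direction tends to $\pm z$. Hence $w\cdot U_k\to r_3+\dots+r_n>r_k$. Symmetrically, if $k\ge n-1$, then $w\cdot U_k\to-(r_1+\dots+r_{n-2})<-r_k$. ∎

## 3. Keeping the transverse force fixed

We now return to the printed statement, in which $h$ does not depend on $p$. Let $G=g+hw$, and let $S=2g+(n-3)G$ be the sum of the forces (3). We exclude the degenerate cases $G=0$ and $S=0$.

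### 3.1. Arbitrary gravity

Define

$$
v_1=(D-M)z+r_n\hat S,\qquad v_n=(D-M)z-r_1\hat S,
$$

$$
v_k=(D+r_1+r_n)z+\Big(\sum_{k<i<n}r_i-\sum_{1<i<k}r_i\Big)\hat G\qquad(1<k<n).
$$

**Proposition 3.** *Let $n\ge3$, let the lengths be arbitrary, and fix $g,h$ with $G,S\ne0$. If $|v_k|>r_k$ for all $k$, the solution is admissible for all large $p$. If $|v_k|<r_k$ for some $k$, that link is slack for all large $p$.*

**Proof.** We have $R_{1n}=-R_{n1}=S$, and $R_{ik}=(k-i)G$ when $1<i,k<n$. For $1<i<n$, as $p\to\infty$, the directions $\hat R_{i1},\hat R_{in}$ tend to $z$ and their opposites $\hat R_{1i},\hat R_{ni}$ tend to $-z$. Thus $U_k\to v_k$ by (2), and Lemma 1 applies. ∎

Each equation $|v_k|^2=r_k^2$ is a monic quadratic in $D$, so at most $2n$ target distances are left undecided.

**Remark 1.** The proof in [1] makes two tacit assumptions. First, it takes the separation of $P_1$ and $P_{n-1}$ along $z$ to approach $D+r_1+r_n$. This requires $D+r_1+r_n\le M$, which fails in Example 1. Second, it uses this separation as the distance $d$ of Proposition 1 for the inner subchain. This presumes that $G$ is orthogonal to $z$. The next example shows that the first assumption alone is not enough.

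**Example 2.** Take five unit links, $D=1/2$, $g=-24z+6w$ and $h=1$. Then (4) holds and $D+r_1+r_5\le M$. Without auxiliary forces, $U_3=z/2$, so link 3 is slack. With them, $\hat G=(-24z+7w)/25$ and $v_2=0.58z+0.56w$. Since $|v_2|^2=0.65<1$, link 2 is slack for all large $p$.

### 3.2. Gravity orthogonal to the target direction

In this case the criterion reduces to one inequality.

**Proposition 4.** *Let $n\geq3$ and assume (4). Fix $g$ parallel to $w$, and $h$ such that $G,S\ne0$. Set*

$$
\Delta=(M-D)^2-|r_1^2-r_n^2|.
$$

*For all large $p$, the solution is admissible if $\Delta>0$ and is not admissible if $\Delta<0$. It is also admissible for all large $p$ if $\Delta=0$, $n\ge4$ and $h\,(g\cdot w)\ge0$.*

**Proof.** Now $\hat G$ and $\hat S$ are $\pm w$. For $1<k<n$ we get $|v_k|\ge D+r_1+r_n>r_k$. Also $|v_1|^2=(M-D)^2+r_n^2$ and $|v_n|^2=(M-D)^2+r_1^2$. Thus $\Delta$ is the smaller of $|v_1|^2-r_1^2$ and $|v_n|^2-r_n^2$, and Proposition 3 settles the case $\Delta\neq0$.

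For the last claim, orient $w$ so that $h\ge0$ and $g\cdot w\ge0$. Then $\hat G=\hat S=w$. For $1<i<n$ we have $R_{i1}=pz-t_iw$, with constants $t_i\ge0$ and $t_3>0$. Setting $\tau=\sum_{1<i<n}r_it_i>0$, we obtain $U_1=v_1+(\tau/p)w+O(p^{-2})$. Hence, for large $p$,

$$
|U_1|^2=|v_1|^2+2r_n\tau/p+O(p^{-2})>r_1^2 .
$$

Link $n$ is symmetric, and Lemma 1 concludes the proof. ∎

**Remark 2.** The procedure in [1] tries gravity alone first, and increases $p$ only if a link is slack. Assume (4), $n\ge5$, and that $g\ne0$ is parallel to $w$. Suppose that gravity alone leaves link $k$ slack. Then $D<r_k$ by Proposition 1. Moreover $1<k<n$, since otherwise $|w\cdot U_k|=\sum_{i\ne k}r_i>r_k$. As $M-r_k$ is a sum of at least two lengths, (4) gives

$$
M-D>M-r_k>\max(r_1,r_n),
$$

so $\Delta>0$. In this setting, therefore, any fixed $h$ with $G,S\ne0$ works whenever the auxiliary forces are needed. This includes $h=0$, the value used in the pseudocode of [1].

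## 4. Concluding discussion

A slack link determines the whole configuration, through formula (2). Admissibility can therefore be checked by evaluating $n$ explicit vectors, and for the forces of [1] one coordinate of each vector suffices. This proves the guarantee for $n\ge4$ under the original assumption on the lengths, with $h$ chosen according to the target. Example 1 shows that neither the choice of $h$ nor the restriction $n\ge4$ can be dropped. The argument does not cover obstacles or other workspace constraints, which couple the link vectors in Lemma 1.
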